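# Exact AC equivalents of linearized hybrid AC/DC networks at a generator bus

Claude

*Autonomous unpublished manuscript*

**Abstract**—When interlinking converters (ILCs) make their AC frequency deviation proportional to their DC voltage deviation, the DC part of a hybrid network imitates a group of synchronous machines. We ask when the imitation is exact, in the sense that some purely AC network has the same small-signal response at a given generator bus. We use the primary control model of Watson and Lestas, with lossless AC lines and with positive inertia (or capacitance) and droop at all generator and DC buses. Let $H(s)$ be the transfer function from the frequency of the bus to the power it exports. We prove that an AC equivalent exists if and only if every negative real zero of $H(s)+H(-s)$ lies between two real poles of $H$. When this test fails, there is still an exact equivalent with a single DC line. The proofs rest on a representation of positive rational functions as finite sums of reciprocals of positive polynomials. These are existence results, and we show that the size of an AC equivalent cannot be bounded in terms of the degree of $H$.

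## I. Introduction

*Motivation:* In the primary control scheme of Watson and Lestas [1], each ILC imposes the relation $\omega=mV$ between its frequency and DC voltage deviations. Capacitance then plays the role of inertia, and voltage droop that of frequency droop. A DC subsystem without line resistance behaves exactly as one synchronous machine. A resistive DC line, however, carries power in proportion to a *frequency* difference, whereas an AC line responds to an *angle* difference.

It is natural to ask whether this difference can be seen from a generator bus. Does the frequency response reveal the presence of a DC line, or can a suitably chosen AC network always reproduce it? If DC lines cannot be removed, how many must be kept? These questions determine when an external system containing DC subsystems can be replaced without error by a classical multi-machine model.

*Related work:* The ILC law of [1] derives from the matching control of [2]. Later work on hybrid networks gives stability conditions for richer converter controls [3], [4]. Dynamic equivalents of AC systems are usually approximate and are designed to have low order [5]. These studies do not determine which transfer functions a network can have.

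That is a question of network synthesis. Every rational positive-real function has a transformerless RLC realization [6], in which hidden modes may be unavoidable [7]. Such realizations place capacitors between arbitrary nodes, while an inertia corresponds to a grounded capacitor [8]. In an AC network the resistors are grounded as well. The closest result we know is that of Milton and Seppecher [9], who showed that at *one fixed frequency* this structure imposes no restriction beyond reciprocity and passivity. Over all frequencies, characterizations are available for elastodynamic networks with proportional damping [10] and for ladders with one terminating resistor [11].

Several known ideas enter our proofs. Splitting the even part of a function into simple terms is due to Miyata [12]. Restrictions on the real eigenvalues of symmetric quadratic pencils are studied in [13]. The role of an extreme real pole resembles that in the characterization of phase-type distributions [14]. Positivity certificates are obtained from an order unit and a separation argument in [15].

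*Contribution:* We show that AC networks obey a constraint on the real axis which cannot be seen at a single frequency. At one generator bus of the linearized model, this constraint is all that distinguishes them from hybrid networks. In this setting our contributions are as follows.

1. We characterize the responses of AC networks of arbitrary size and topology, with arbitrary positive inertias and damping coefficients. The main tool is a theorem on sums of reciprocals of polynomials. To our knowledge both results are new.
2. We show that every hybrid network has an exact equivalent with one DC line.
3. We show that DC lines embedded in one AC subsystem can be eliminated if the extreme real modes are visible. Radial DC lines of sufficiently small resistance in a lightly damped network cannot.
4. We show that every response can be approximated by AC networks, although the number of buses may have to grow without bound.

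*Paper structure:* Section II describes the model and the problem. Section III states the results, and Section IV applies them to examples. Section V concludes. All proofs are in the appendix.

## II. Problem formulation

### A. Network model

We use the model of [1] under its decentralized primary controller. AC bus $j$ has angle $\theta_j$ and frequency deviation $\omega_j=\dot\theta_j$, and DC bus $j$ has voltage deviation $V_j$. The equations at AC generator buses, AC converter buses and DC buses are, respectively,

$$
\begin{aligned}
M_j\dot\omega_j&=p_j^0-d_j\omega_j-\textstyle\sum_kB_{jk}\sin(\theta_j-\theta_k),\\
0&=p_j^0-p_j^X-\textstyle\sum_kB_{jk}\sin(\theta_j-\theta_k),\\
C_j\dot V_j&=p_j^0-md_jV_j-p_j^X-\textstyle\sum_kG_{jk}(V_j-V_k).
\end{aligned}\tag{1}
$$

Each converter bus $i$ is joined by one lossless ILC to a DC bus $j$, and $\omega_i=mV_j$ with a common gain $m>0$. Table I lists the remaining symbols.

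**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $M_j$, $C_j$ | inertia, capacitance |
| $d_j$ | droop coefficient, including any damping |
| $B_{jk}$, $G_{jk}$ | AC line susceptance, DC line conductance |
| $p_j^0$ | constant net injection |
| $p_j^X$ | power leaving bus $j$ through ILCs |

**Assumption 1.** The network is connected and has at least two buses. All $M_j$, $C_j$, $d_j$ and line parameters in (1) are positive. One AC generator bus, numbered $0$, is designated as the *terminal*.

**Assumption 2.** The network is linearized at an equilibrium with $|\theta_j^*-\theta_k^*|<\pi/2$ on every AC line.

At DC buses put $\dot\theta_j=mV_j$ and $M_j=C_j/m$. Merging the two ends of each ILC eliminates $p^X$ and leaves *nodes* $0,1,\dots,n$. With an additional injection $u$ at the terminal, the deviations from equilibrium satisfy

$$
M_j\ddot\theta_j+d_j\dot\theta_j+\sum_kb_{jk}(\theta_j-\theta_k)+\sum_kg_{jk}(\dot\theta_j-\dot\theta_k)=\delta_{j0}\,u, \tag{2}
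$$

where $b_{jk}=B_{jk}\cos(\theta_j^*-\theta_k^*)$ and $g_{jk}=G_{jk}/m$.

Conversely, every connected system (2) with positive weights and no DC line at node $0$ arises from (1) at zero load. One takes the ends of the DC lines as DC buses, and adds an ILC wherever such a node meets an AC line. We call such a system a *network*. An *AC network* is a network with no DC line, so that all its nodes can be taken to be generators.

Let $M$ and $D$ be the diagonal matrices of the $M_j$ and $d_j$ for $j\ge1$. Let $L_{ac}$ and $L_{dc}$ be the Laplacians with weights $b_{jk}$ and $g_{jk}$, with row and column $0$ deleted. The vector $b=[b_{0j}]_{j\ge1}$ is nonzero, and $L_{ac}\mathbf 1=b$, $L_{dc}\mathbf 1=0$. Eliminating nodes $1,\dots,n$ gives $u=(M_0s+d_0+H(s))\,\omega_0$, where

$$
H(s)=\frac{\mathbf 1^Tb-b^TP(s)^{-1}b}{s},\qquad P(s)=Ms^2+(D+L_{dc})s+L_{ac}. \tag{3}
$$

We call $H$ the *response* of the network.

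*Remark 1:* Since $H$ is strictly proper, the transfer function from $u$ to $\omega_0$ determines $M_0$, $d_0$ and $H$, and is determined by them.

### B. Equivalence objectives

Two networks are *equivalent* if they have the same response. Their sizes and topologies may differ. Our objectives are:

1. to decide from $H$ whether an equivalent AC network exists;
2. to find the least number of DC lines in an equivalent network.

For a real rational function $H$, define the rational function $f_H$ by

$$
f_H(-s^2)=\tfrac12\big(H(s)+H(-s)\big),
$$

so that $f_H(\omega^2)=\operatorname{Re}H(i\omega)$. We call $H$ *admissible* if it is strictly proper, is stable (all poles lie in the open left half-plane), and

$$
f_H>0\ \text{ on }[0,\infty),\qquad 0<\lim_{x\to\infty}x^2f_H(x)<\infty. \tag{4}
$$

The response of every network is admissible (Lemma 1 in the appendix). The first condition in (4) expresses dissipation. The second holds because the terminal reaches all other damping through an AC line and an inertia.

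## III. Main results

### A. Equivalents without DC lines

**Theorem 1 (AC equivalents).** *A real rational function $H$ is the response of an AC network if and only if it is admissible and*

> **(Z)** *every negative real zero of $H(s)+H(-s)$ lies strictly between two real poles of $H$.*

*In that case the network can be chosen to consist of chains of generators joined at the terminal.*

Thus a hybrid network satisfying Assumptions 1 and 2 has an AC equivalent exactly when (Z) holds. The test only requires locating the real roots of two polynomials. If $H$ has fewer than two distinct real poles, it says that $H(s)+H(-s)$ has no real zero.

Necessity holds because an AC network cannot hide its slowest or its fastest real mode from the terminal. For sufficiency, we use the fact that a chain damped only at its far end has $f_H=1/p$ for a polynomial $p$. The following theorem shows that finitely many such chains are enough.

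**Theorem 2 (Sums of reciprocals).** *Let $f$ be a real rational function with $0<\lim_{x\to\infty}x^2f(x)<\infty$, and let $J$ be the convex hull of its real poles, possibly empty. If $f>0$ on $\mathbb R\setminus J$, then*

$$
f=\frac1{p_1}+\dots+\frac1{p_N}
$$

*for finitely many nonconstant real polynomials $p_i$, each positive on $\mathbb R\setminus J$.*

*Remark 2:* The representation is an exact identity. The $p_i$ may have roots that are not poles of $f$. These cancel in the sum and correspond to hidden modes of the equivalent. Our proof uses a separation argument and does not produce the $p_i$ explicitly.

### B. Equivalents with one DC line

**Theorem 3 (One DC line).** *Every admissible function is the response of a network with one AC subsystem, two ILCs and one DC line. Hence the least number of DC lines among the equivalents of a given network is zero if (Z) holds, and one otherwise.*

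The exact response at a generator bus can therefore certify that a DC line is present. It can never certify that there are two, or that there is a second synchronous area.

### C. Dependence on topology and size

**Theorem 4 (Embedded and radial DC lines).**

*(a) Suppose that the AC lines alone connect all nodes. If $\det P$ has no real zero, or if its largest and smallest real zeros are poles of $H$, then the network has an AC equivalent.*

*(b) Suppose that there is at least one DC line, that no DC line lies on a cycle, and that*

$$
(v^TDv)^2<4\,(v^TMv)(v^TL_{ac}v)\quad\text{for all real }v\in\ker L_{dc}\setminus\{0\}. \tag{5}
$$

*Multiply all DC resistances by $\rho$, keeping the other weights in (2) fixed. Then, for all sufficiently small $\rho>0$, the response has a real pole, all its real poles are simple with negative residue, and there is no AC equivalent.*

*Remark 3:* At $\rho=0$ each DC subsystem collapses to one node, which gives an AC network. This is the limit in which [1, Theorem 2] obtains optimal power sharing. Condition (5) says that all modes of this network are oscillatory when the terminal frequency is held fixed. Part (b) shows that exact equivalence is then lost under an arbitrarily small resistance.

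**Theorem 5 (Approximation and size).** *Let $H$ be admissible.*

*(a) There is an AC network with $n=1$, whose response we denote by $H_2$, such that $H+\epsilon H_2$ is the response of an AC network for every $\epsilon>0$.*

*(b) Suppose that $H$ has a real pole and that $H(s)\to-\infty$ as $s$ decreases to the largest one. If the responses of a sequence of AC networks converge to $H$ at every $s>0$, then their numbers of nodes tend to infinity.*

*Remark 4:* By part (a), a DC line cannot be certified from a response known only to finite accuracy, unless the competing AC networks are restricted. By part (b), a bound on their size is a sufficient restriction for the networks of Theorem 4(b), once the accuracy is high enough.

## IV. Case studies

*A radial DC line.* Join the terminal to node 1 by an AC line of weight $b$, and node 1 to node 2 by a DC line. Set $M_1=M_2=d_1=d_2=g_{12}=1$. Then

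$$
H(s)=\frac{b(s+1)(s+3)}{\Delta(s)},\qquad \frac{H(s)+H(-s)}2=\frac{2b^2(3-s^2)}{\Delta(s)\Delta(-s)},
$$

where $\Delta(s)=s(s+1)(s+3)+b(s+2)$. The only zero to be tested is $-\sqrt3$. Exactly one pole lies in $(-3,-2)$, and any other real pole lies in $(-1,0)$. Hence an AC equivalent exists if and only if

$$
b\le b^*=\max_{0<r<1}\frac{r(1-r)(3-r)}{2-r}\approx0.419.
$$

For $b\le b^*$, denote the poles by $-r_1\ge-r_2>-r_3$. Writing $x+3$ as a convex combination of $x+r_1^2$ and $x+r_3^2$ splits $f_H$ into two reciprocals of quadratics. This gives an equivalent with two generators attached to the terminal, which share the pole $-r_2$.

For $b>b^*$ no AC network has this response. The single real pole has negative residue, so Theorem 5(b) applies. The functions $H+\epsilon H_2$ have degree five and are responses of AC networks, but the least number of nodes needed tends to infinity as $\epsilon\to0$. Thus Theorem 1 admits no size bound in terms of the degree.

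*An embedded DC line.* Join nodes 1 and 2 to the terminal by AC lines of weight 1, and to each other by a DC line with $g_{12}=0.2$. Let $M_1=M_2=1$, $d_1=0.1$ and $d_2=0.4$. Diagonalizing $D+L_{dc}$ gives

$$
H(s)=\frac95\,\frac{s+0.2}{s^2+0.2s+1}+\frac15\,\frac{s+0.7}{s^2+0.7s+1}.
$$

All modes are oscillatory, so Theorem 4(a) applies. An AC equivalent consists of two generators attached to the terminal, with $(b_{0j},M_j,d_j)$ equal to $(1.8,1.8,0.36)$ and $(0.2,0.2,0.14)$.

## V. Conclusion

For the linearized primary control model of [1], observed at one generator bus, we have determined exactly when a hybrid network has an AC equivalent. The only obstruction is a condition on real poles and zeros, and one DC line always suffices to overcome it. The equivalents may be large, and their parameters are only required to be positive. Equivalence at several terminals and equivalence of the nonlinear dynamics are not addressed here.

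## Appendix

We first collect some elementary facts. Responses add when networks are joined at the terminal. Multiplying all weights by $\epsilon$ multiplies the response by $\epsilon$. A stable strictly proper $H$ is determined by $f_H$, since a stable odd rational function has no poles.

For stable $H$, the poles of $f_H$ are the points $-\lambda^2$, where $\lambda$ is a pole of $H$, with the same multiplicities. Such a point is real exactly when $\lambda$ is real. Let $J_H\subset(-\infty,0)$ be the convex hull of the real poles of $f_H$. If $H$ is admissible, then $f_H$ is positive near $\pm\infty$, and so

$$
\text{(Z)}\iff\text{all real zeros of }f_H\text{ lie in the interior of }J_H\iff f_H>0\text{ on }\mathbb R\setminus J_H. \tag{6}
$$

We write $\succ0$ for positive definiteness.

**Lemma 1.** *The following hold for every network.*

*(a) $H$ is admissible.*

*(b) If $s<0$ and $P(s)\succ0$, then $H(s)+H(-s)>0$.*

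*(c) Let $P(s)\succ0$ on an open interval with endpoint $s_0<0$, and let $P(s_0)$ be singular. Let $\Sigma$ be diagonal with entries $\pm1$ and $\Sigma b=b$. Suppose that $(\Sigma P(s_0)\Sigma)_{jk}<0$ whenever distinct nodes $j,k\ge1$ are adjacent. Then $H(s)\to+\infty$ as $s\to s_0$ within the interval. This part remains true if some $M_j$ or $d_j$ vanish.*

*Proof:* (a) For $\operatorname{Re}s\ge0$ and $s\ne0$ we have $\operatorname{Re}(v^*P(s)v/s)\ge v^*Dv$. Thus $P(s)$ is invertible and $sP(s)^{-1}$ is bounded there. Since $P(s)\mathbf 1=s(Ms+D)\mathbf 1+b$, the vector $t=P^{-1}b$ satisfies

$$
t=\mathbf 1-sP^{-1}(Ms+D)\mathbf 1,\qquad H=\mathbf 1^T(Ms+D)\,t.
$$

Hence $t$ and $H$ are stable. At infinity $s^2t\to M^{-1}b\neq0$, so $H$ is strictly proper. Moreover,

$$
H(s)+H(-s)=\frac{b^T\big(P(-s)^{-1}-P(s)^{-1}\big)b}{s}=2\,t(-s)^T(D+L_{dc})\,t(s). \tag{7}
$$

As $Pt=b\ne0$, the vector $t(i\omega)$ never vanishes, and (4) follows.

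(b) We have $P(-s)\succ P(s)\succ0$, so the middle expression in (7) is positive.

(c) The matrix $\Sigma P(s_0)\Sigma$ is singular and positive semidefinite, with nonpositive off-diagonal entries. Taking absolute values of the entries of a null vector gives a nonzero null vector $v\ge0$. If $v_j=0$, then row $j$ forces $v$ to vanish at the neighbours of $j$. So $v$ is positive on a whole component of the graph with node $0$ removed, and therefore $b^T\Sigma v=b^Tv>0$. By the Cauchy–Schwarz inequality,

$$
b^TP(s)^{-1}b\ge\frac{(b^Tv)^2}{v^T\Sigma P(s)\Sigma v}\to+\infty.
$$

The claim follows from (3), since $s_0<0$. ∎

The next lemma is the classical ladder expansion [11]. We include its proof for completeness.

**Lemma 2.** *Let $p$ be a real polynomial of degree $2n\ge2$ that is positive on $[0,\infty)$. There is a chain of AC lines through nodes $0,1,\dots,n$, with all $M_j>0$, $d_1=\dots=d_{n-1}=0$ and $d_n>0$, whose response is stable and strictly proper and satisfies $f_H=1/p$.*

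*Proof:* Factor $p(-s^2)=\Delta(s)\Delta(-s)$ with $\Delta$ Hurwitz. Partial fractions give a real polynomial $\Gamma$ with $\deg\Gamma<\deg\Delta$ and

$$
\Gamma(s)\Delta(-s)+\Gamma(-s)\Delta(s)=2. \tag{8}
$$

By the minimum principle, $H=\Gamma/\Delta$ has positive real part on the closed right half-plane. Hence $\Gamma$ has no zero there, and $H\sim1/(\lambda_1s)$ at infinity for some $\lambda_1>0$.

Put $\Gamma_1=\Delta-\lambda_1s\Gamma$. Then $1/H=\lambda_1s+\Gamma_1/\Gamma$, the function $\Gamma_1/\Gamma$ is proper, and (8) holds for the pair $(\Gamma_1,\Gamma)$. If $\Gamma$ is constant, then $\Gamma_1/\Gamma$ is a positive constant. Otherwise its even part vanishes at infinity, so it is strictly proper and the step can be repeated. We obtain

$$
H=\cfrac1{\lambda_1s+\cfrac1{\lambda_2s+\dots+\cfrac1{\lambda_{2n}s+\delta}}}
$$

with positive coefficients. This is the response of the chain with $b_{j-1,j}=1/\lambda_{2j-1}$, $M_j=\lambda_{2j}$ and $d_n=\delta$. ∎

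***Proof of Theorem 1:*** *Necessity.* Admissibility is Lemma 1(a). In an AC network, $P(s)\succ0$ for $s\ge0$ and for large real $|s|$. Hence $P\succ0$ outside the convex hull $I\subset(-\infty,0)$ of the real zeros of $\det P$. By Lemma 1(b), all negative zeros of $H(s)+H(-s)$ lie in $I$. If $I$ is nonempty, its endpoints are poles of $H$, by Lemma 1(c) with $\Sigma$ the identity. This proves (Z).

*Sufficiency, allowing $d_j=0$.* By (6) and Theorem 2, which is proved independently below, $f_H=\sum1/p_i$ with $p_i>0$ outside $J_H$. Each $p_i$ has even degree and is positive on $[0,\infty)$. Join the chains given by Lemma 2 at the terminal. The resulting response is stable and strictly proper and has the same even part as $H$, so it equals $H$.

*Making every $d_j$ positive.* We combine a shift of $s$ with a ground-state scaling. Put $K(s)=sH(s)$ and

$$
H_\epsilon(s)=\frac{K(s-\epsilon)-K(-\epsilon)}s.
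$$

Let $\lambda_1,\dots,\lambda_k$ be the poles of $H$, with multiplicity. For small $\epsilon>0$, the function $H_\epsilon$ is stable and strictly proper, with poles $\lambda_i+\epsilon$. By (4), $K(s)=K(\infty)+O(s^{-2})$, and so $f_{H_\epsilon}=O(x^{-2})$. Therefore

$$
f_{H_\epsilon}(x)=\frac{N_\epsilon(x)}{\prod_i\big(x+(\lambda_i+\epsilon)^2\big)},\qquad\deg N_\epsilon\le k-2,
$$

where $N_\epsilon$ depends continuously on $\epsilon$. The polynomial $N_0$ has degree exactly $k-2$ and positive leading coefficient, and its real roots lie in the interior of $J_H$. The roots of $N_\epsilon$ and the endpoints of $J_{H_\epsilon}$ move continuously, so these properties persist. Thus $H_\epsilon$ is admissible and satisfies (Z) for small $\epsilon$.

Realize $H_\epsilon$ by chains as above, with data $\tilde M,\tilde D,\tilde b,\tilde P$. The matrix $\tilde P(\epsilon)$ is positive definite with nonpositive off-diagonal entries, and each of its irreducible blocks meets the support of $\tilde b$. Hence $h=\tilde P(\epsilon)^{-1}\tilde b$ has positive entries. With $S=\operatorname{diag}(h)$, define

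$$
M=S\tilde MS,\quad D=S(\tilde D+2\epsilon\tilde M)S,\quad L_{ac}=S\tilde P(\epsilon)S,\quad b=S\tilde b.
$$

Then $D\succ0$ and $L_{ac}\mathbf 1=b$, so these data describe an AC network on the same graph. It has $P(s)=S\tilde P(s+\epsilon)S$, and

$$
\mathbf 1^Tb-b^TP(s)^{-1}b=\tilde b^T\big(\tilde P(\epsilon)^{-1}-\tilde P(s+\epsilon)^{-1}\big)\tilde b=(s+\epsilon)H_\epsilon(s+\epsilon)-\epsilon H_\epsilon(\epsilon)=K(s).
$$

Its response is therefore $H$. ∎

***Proof of Theorem 2:*** We use three classical results.

- *Pólya's theorem* [16]. If a real polynomial $W$ is positive on $[0,\infty)$, then all coefficients of $(1+y)^lW(y)$ are positive for large $l$.
- *Separation* [17]. Two disjoint convex subsets of a real vector space, one of which has an algebraically interior point, are weakly separated by a nonzero linear functional.
- *The Herglotz–Nevanlinna representation* [18]. If $F$ is holomorphic on the upper half-plane, $\operatorname{Im}F\ge0$ and $F(i)=i$, then $F(z)=\int\frac{1+xz}{x-z}\,d\nu(x)$ for a probability measure $\nu$ on $\mathbb R\cup\{\infty\}$.

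Steps 1–3 treat the case $J=\emptyset$, and Steps 4–6 reduce the other cases to it.

Let $\mathcal E$ be the space of real rational functions that have no real pole and are $O(x^{-2})$. Let $\mathcal S\subset\mathcal E$ consist of the finite sums, including $0$, of reciprocals of nonconstant polynomials positive on $\mathbb R$. This is a convex cone. Write $h\sqsubseteq h'$ if $h'-h\in\mathcal S$, and put $e=1/(1+x^2)$.

Call a subset of $\mathcal E$ *dominated* if there is one constant $C$ such that $-Ce\sqsubseteq h\sqsubseteq Ce$ for all its members $h$. Linear combinations of members of a dominated set, with a bounded number of terms and bounded coefficients, again form a dominated set.

*Step 1: if $\mathcal P$ is a compact set of monic real polynomials of degree $2k\geq 2$ without real roots, then $\{1/p:p\in\mathcal P\}$ is dominated.*

Choose a real $c$ such that no root of any $p\in\mathcal P$ has real part $c$. Put $q=(x-c)^2+1$ and $y=q+1$. The identity $1/q=\sum_{j=1}^ly^{-j}+1/(qy^l)$ shows that

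$$
0\sqsubseteq y^{-l}\sqsubseteq1/q\qquad(l\ge1). \tag{9}
$$

By symmetry about $c$,

$$
\frac1{p(x)}+\frac1{p(2c-x)}=\frac{U(y)}{W(y)},
$$

where $W(y)=p(x)p(2c-x)$ is monic in $y$ and $\deg U<\deg W$. The roots of $W$ are the numbers $(z-c)^2+2$ with $p(z)=0$. None of them is real, so Pólya's theorem applies to $W$.

Positivity of all coefficients of $(1+y)^lW$ is an open condition on $p$, and it persists when $l$ increases. By compactness, one $l$ serves for all of $\mathcal P$. After multiplying $U$ and $W$ by $(1+y)^l$, we may thus assume that $W=\sum_{j=0}^Nw_jy^j$ with $w_j\ge\underline w>0$, where $N$ and $\underline w$ do not depend on $p$. Now

$$
\frac1{y^N}=\sum_{j=0}^N\frac{w_j}{y^{N-j}W},
$$

and every term on the right belongs to $\mathcal S$. With (9), this gives

$$
0\sqsubseteq\frac{y^j}{y^NW}\sqsubseteq\frac1{\underline w\,q}\qquad(0\le j\le N). \tag{10}
$$

Euclidean division gives $y^NU=QW+R$ with $\deg Q,\deg R<N$. Then $U/W=Q/y^N+R/(y^NW)$ is a combination of the functions in (9) and (10), with coefficients bounded over $\mathcal P$. Hence $1/p\sqsubseteq U/W\sqsubseteq C/q$, with $C$ independent of $p$.

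We may take $c>0$ larger than the real parts of all the roots. Applying the same argument to the set $\{q\}$, with centre $0$, gives $1/q\sqsubseteq C'e$. This completes Step 1.

*Step 2: the functions $U/p$, where $p\in\mathcal P$, $\deg U\le2k-2$ and the coefficients of $U$ are uniformly bounded, form a dominated set.*

Let $q_1=x^2+1$, $q_2=x^2+x+1$ and $Z=(q_1q_2)^k$. Consider the products $q_1^iq_2^j$ with $0\le i,j\le k$ and $(i,j)\ne(k,k)$. They have every even degree up to $4k-2$. Their differences $q_1^iq_2^{j+1}-q_1^{i+1}q_2^j=xq_1^iq_2^j$, for $i,j<k$, have every odd degree up to $4k-3$. So they span the polynomials of degree at most $4k-2$.

Divide $UZ=Qp+R$. Both $Q$ and $R$ have degree at most $4k-2$. Thus $U/p=Q/Z+R/(Zp)$ is a combination, with bounded coefficients, of the functions $1/(q_1^iq_2^j)$ and $1/(q_1^iq_2^jp)$, where $0\le i,j\le k$ and $(i,j)\ne(0,0)$. These are dominated by Step 1.

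In particular, each single element of $\mathcal E$ is dominated. Hence $e$ is an algebraically interior point of $\mathcal S$.

*Step 3: the case $J=\emptyset$.*

Suppose that $f\notin\mathcal S$. Separation gives a nonzero linear functional $\phi$ on $\mathcal E$ with $\phi\ge0$ on $\mathcal S$ and $\phi(f)\le0$. On a dominated set, $|\phi|\le C\phi(e)$. It follows that $\phi(e)>0$, and we normalize $\phi(e)=1$. Extend $\phi$ complex-linearly and, for $\operatorname{Im}z>0$, put

$$
k_z(x)=\frac1{x-z}-\frac x{1+x^2},\qquad F(z)=\phi(k_z).
$$

No continuity of $\phi$ has been assumed, but Step 2 forces $F$ to be holomorphic. Indeed, for $l\ge1$,

$$
k_\zeta=k_z+\sum_{j=1}^l\frac{(\zeta-z)^j}{(x-z)^{j+1}}+\frac{(\zeta-z)^{l+1}}{(x-z)^{l+1}(x-\zeta)}.
$$

For $\zeta$ in a small closed disc about $z$, the real and imaginary parts of $(x-z)^{-l-1}(x-\zeta)^{-1}$ form a dominated set by Step 2. Applying $\phi$ therefore leaves a remainder $O(|\zeta-z|^{l+1})$. Hence $F$ is holomorphic, and $F^{(j)}(z)=j!\,\phi\big((x-z)^{-j-1}\big)$ for $j\geq 1$.

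Furthermore, $\operatorname{Im}F(z)=\operatorname{Im}z\cdot\phi(|x-z|^{-2})\ge0$, and $F(i)=i$ because $k_i=ie$. Let $\nu$ be the probability measure representing $F$. Since $(1+x^2)k_z=(1+xz)/(x-z)$, the formula

$$
\phi(h)=\int(1+x^2)h(x)\,d\nu(x)
$$

holds for $h=k_z$. By differentiation it holds for $h=(x-z)^{-j-1}$, and it also holds for the conjugates of these functions. The residues of an element of $\mathcal E$ sum to zero, so by partial fractions the formula holds on all of $\mathcal E$. But $(1+x^2)f$ is positive on $\mathbb R\cup\{\infty\}$. This gives $\phi(f)>0$, a contradiction.

*Step 4: the case $J=\{x_1\}$.*

Put $\xi=x-x_1$. The pole has even order $k\ge2$, so $w=1/(\xi^kf)$ is positive and bounded on $\mathbb R$. Let $A_0$ be its Taylor polynomial of degree $k-1$ at $x_1$. The function $(w-A_0)/\xi^k$ is bounded on $\mathbb R$. Choose $\Lambda>0$ above its supremum and put $A=A_0+\Lambda\xi^k$. Then $A\ge w>0$, and

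$$
f-\frac1{\xi^kA}=\frac{A-w}{\xi^k}\cdot\frac1{wA}
$$

is finite and positive on $\mathbb R$. It has the same leading term at infinity as $f$, so Step 3 applies to it.

*Step 5: lowering the poles when $J=[x_1,x_2]$ with $x_1<x_2$.*

Put $T=(x-x_1)(x-x_2)$. Call a real rational function $u$ *good* if it is bounded at infinity, its real poles lie in $J$, and $\inf_{\mathbb R\setminus J}u>0$. The function $Tf$ is good, because $f$ has poles at both ends of $J$.

Let a good $u$ have a pole of order $k$ at $a\in J$. Consider $v=c\,\ell(x)/(x-a)^k$ with $c>0$, where $\ell\in\{1,T\}$ if $k$ is even and $\ell\in\{x-x_1,x-x_2\}$ if $k$ is odd. In each case $v$ is positive outside $J$ and bounded at infinity, and $T/v$ is a polynomial.

We can choose $c$ and $\ell$ so that $v/u\to1$ at $a$. If $a$ is interior, this is because the two candidates for $\ell$ have opposite signs at $a$. If $a$ is an endpoint, we take the candidate with $\ell(a)\ne0$ and use that $u$ and $v$ are both positive just outside $J$.

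Put $\xi=a-x$ if $a=x_1$, and $\xi=x-a$ otherwise. Let $A=1+\Lambda\xi+\Lambda^2\xi^2$, which is positive on $\mathbb R$. Then $u-v/A$ has a pole of order less than $k$ at $a$, and its other real poles are unchanged.

We claim that $u-v/A$ is good for large $\Lambda$. On a component of $\mathbb R\setminus J$ whose closure does not contain $a$, we have $v/A\to0$ uniformly. If $a$ is an endpoint, the remaining component is $\xi>0$. There $v/u\le1+C\xi$ and $u\ge c'(1+\xi)/\xi$ for some $C,c'>0$. For $\Lambda>\max(C,1)$ this gives

$$
u-\frac vA\ge u\,\frac{(\Lambda-C)\xi}{1+\Lambda\xi}\ge c'\,\frac{\Lambda-C}\Lambda>0,
$$

which proves the claim.

This operation subtracts from $u/T$ the reciprocal of the polynomial $AT/v$, which is positive outside $J$. After finitely many repetitions, it remains to represent $u/T$ for a good $u$ with no real pole.

*Step 6: removing the two remaining poles.*

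We have $u(x_1),u(x_2)>0$. Choose a positive combination $q$ of $(x-x_1)^2$ and $(x-x_2)^2$ such that $qu=1$ at $x_1$ and $x_2$. Choose $\kappa>0$ with $1+\kappa T>0$ on $\mathbb R$, and put

$$
h_l=\frac uT-\frac1{Tq\,(1+\kappa T)^l}=\frac1q\left[\frac{qu-1}T+\kappa\sum_{j=1}^l(1+\kappa T)^{-j}\right].
$$

Each $h_l$ has no real pole, and $h_l$ increases with $l$. Its limit is $+\infty$ on $J$ and $u/T>0$ outside $J$. Also $x^2h_l\to u(\infty)>0$ at infinity. The sets $\{x\in\mathbb R:h_l(x)\le0\}$ are therefore compact and nested, with empty intersection. One of them is empty, and Step 3 applies to the corresponding $h_l$. Since $Tq(1+\kappa T)^l$ is positive outside $J$, the proof is complete. ∎

***Proof of Theorem 3:*** Let $H$ be admissible. Choose $0<\alpha<\beta$ so that all real zeros and poles of $f_H$ lie in $(-\beta^2,-\alpha^2)$. Then, for some $c>0$,

$$
(1+x^2)f_H(x)\ge c\quad\text{for all real }x\notin(-\beta^2,-\alpha^2). \tag{11}
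$$

We construct a network with one DC line and four real modes of interest, of which the outer two are hidden. Subtracting a small multiple of its response from $H$ will restore (Z).

*Construction.* For parameters $\Lambda>2$ and $\delta\ge0$, put

$$
z=s^2+\delta s+1,\qquad H_0=\frac{2\Lambda^2(s+\delta)}z,\qquad Q=z+sH_0,\qquad\Phi=Q+3\Lambda s.
$$

When $\delta=0$, we have $z\Phi=(s^2+\Lambda s+1)(s^2+2\Lambda s+1)$. Fix $\Lambda$ large and then $\delta\in(0,2)$ small. The quartic $z\Phi$ then has four simple real zeros

$$
\sigma_4<\sigma_3<-\beta<-\alpha<\sigma_2<\sigma_1<0,
$$

with $\Phi'(\sigma_2)<0<\Phi'(\sigma_3)$. Since $Q=z+2\Lambda^2(1-1/z)$ and $z\ge1-\delta^2/4$, we may also assume that $Q>0$ on $\mathbb R$. Define

$$
w(s)=\frac{s(s-\sigma_1)(s-\sigma_4)}{(s^2+s+1)^3},\qquad H_\pm=H_0\pm\tau\,\frac ws.
$$

The function $f_{H_0}=2\Lambda^2\delta/\big((1-x)^2+\delta^2x\big)$ is positive on $\mathbb R$. The function $f_{w/s}$ has no real pole and is $O(x^{-2})$. So, for small $\tau>0$, Theorem 1 provides AC networks with responses $H_+$ and $H_-$.

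Give the terminals of these two networks inertia $1$ and damping $\delta$, and call them nodes $+$ and $-$. Join each to a new terminal by an AC line of weight $1$, and join them to each other by a DC line of weight $3\Lambda/2$. The node equations are

$$
(Q\pm\tau w)\,\theta_\pm+\tfrac32\Lambda s\,(\theta_\pm-\theta_\mp)=\theta_0.
$$

The response $H_1$ of this network satisfies $sH_1\theta_0=2\theta_0-\theta_+-\theta_-$. Solving gives

$$
sH_1=2-\frac2Q-\frac{2\tau^2w^2}{Q^2\Psi},\qquad\Psi=\Phi-\frac{\tau^2w^2}Q. \tag{12}
$$

On $\mathbb R$, the function $w^2/Q$ and its derivative are bounded, and $\Phi\to+\infty$ at $\pm\infty$. For small $\tau$, the function $\Psi$ therefore has exactly four real zeros, all simple. Two of them are $\sigma_1$ and $\sigma_4$, which are cancelled by $w$ in (12). The other two, $\sigma_2'\in(-\alpha,0)$ and $\sigma_3'<-\beta$, are close to $\sigma_2$ and $\sigma_3$, and $w$ does not vanish there. They are the only real poles of $H_1$. By (12) the residues have the sign of $\Psi'$, which is negative at $\sigma_2'$ and positive at $\sigma_3'$.

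*Completion.* Let $J=[-\sigma_3'^2,-\sigma_2'^2]$. The signs of the residues show that $f_{H_1}\to-\infty$ as $x$ approaches either end of $J$ from outside. Since $H_1$ is admissible by Lemma 1(a), the function $(1+x^2)f_{H_1}$ is bounded above on $\mathbb R\setminus J$. By (11), for small $\epsilon>0$,

$$
(1+x^2)f_{H-\epsilon H_1}\ge c/2\quad\text{on }\mathbb R\setminus J.
$$

The convex hull of the real poles of $f_{H-\epsilon H_1}$ is $J$. Hence $H-\epsilon H_1$ is admissible and satisfies (Z), and Theorem 1 realizes it by an AC network. Join this network at the terminal to the one constructed above, with the weights of the latter multiplied by $\epsilon$. The result has response $H$, one DC line, two ILCs and one AC subsystem.

The last assertion of the theorem now follows from Lemma 1(a) and Theorem 1. ∎

***Proof of Theorem 4:*** (a) We have $P\succ0$ on the real line outside the convex hull of the real zeros of $\det P$. By Lemma 1(b), every negative zero of $H(s)+H(-s)$ lies in this hull. By hypothesis the hull is empty or its endpoints are poles of $H$. So (Z) holds, and Theorem 1 applies.

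(b) We first show that $\mathbb R^n=\ker L_{dc}\oplus\ker L_{ac}$. The intersection is trivial by connectedness. Let $v\in\mathbb R^n$. Since no DC line lies on a cycle, there is a vector $w$, with $w_0=0$, that has zero difference across every AC line and the same difference as $v$ across every DC line. Then $w\in\ker L_{ac}$ and $v-w\in\ker L_{dc}$.

Now let $P(s)=Ms^2+(D+L_{dc}/\rho)s+L_{ac}$. We claim that, for small $\rho$,

$$
r>0,\quad P(-r)v=0,\quad v\in\mathbb R^n\setminus\{0\}\quad\Longrightarrow\quad r^2v^TMv>v^TL_{ac}v. \tag{13}
$$

Otherwise there are $\rho_k\to0$ and counterexamples $(r_k,v_k)$ with $\|v_k\|=1$. The $r_k$ are then bounded, so we may assume that $r_k\to r$ and $v_k\to v$. Write $v_k=u_k+w_k$ with $u_k\in\ker L_{dc}$ and $w_k\in\ker L_{ac}$. Multiplying $P(-r_k)v_k=0$ by $w_k^T/r_k$ gives

$$
w_k^TL_{dc}w_k=\rho_k\,w_k^T(r_kM-D)v_k\to0.
$$

As $L_{dc}$ is positive definite on $\ker L_{ac}$, it follows that $w_k\to0$ and $v\in\ker L_{dc}$. Multiplying instead by $u_k^T$ and passing to the limit gives $v^T(r^2M-rD+L_{ac})v=0$. This contradicts (5), so (13) holds.

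Let the columns of $U$ be a real basis of $\ker P(-r)$, where $r>0$. For nonzero $v$ in this kernel, (13) gives

$$
v^TP'(-r)v=\big(v^TL_{ac}v-r^2v^TMv\big)/r<0.
$$

So $U^TP'(-r)U$ is negative definite. Taking a Schur complement with respect to the kernel yields

$$
P(s)^{-1}=\frac{U\big(U^TP'(-r)U\big)^{-1}U^T}{s+r}+O(1).
$$

By (3), every real pole of $H$ is simple with negative residue.

To see that a real pole exists, note that $P(-1)$ is not positive semidefinite for small $\rho$. Hence $\det P$ has a smallest real zero $s_0<0$, and $P\succ0$ on $(-\infty,s_0)$. Let $\Sigma_{jj}$ be $+1$ or $-1$ according as a path from the terminal to $j$ uses an even or an odd number of DC lines. This is well defined, and it satisfies the hypotheses of Lemma 1(c). Thus $s_0$ is a pole.

Finally, $H(s)+H(-s)$ is positive at $s=0$ and tends to $-\infty$ as $s$ decreases to the largest real pole. It has a zero in between, so (Z) fails. ∎

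***Proof of Theorem 5:*** (a) Choose $\alpha$ and $\beta$ as in (11). The single generator with $b_{01}=1$, $M_1=1/(\alpha\beta)$ and $d_1=(\alpha+\beta)/(\alpha\beta)$ has

$$
H_2=\frac{s+\alpha+\beta}{(s+\alpha)(s+\beta)},\qquad f_{H_2}=\frac{\alpha\beta(\alpha+\beta)}{(x+\alpha^2)(x+\beta^2)}.
$$

The function $H+\epsilon H_2$ is admissible, $J_{H+\epsilon H_2}=[-\beta^2,-\alpha^2]$, and $f_H+\epsilon f_{H_2}$ is positive outside this interval. The claim follows from (6) and Theorem 1.

(b) Suppose that a subsequence has a fixed number of nodes. Regard absent lines as having weight zero, and pass to a further subsequence along which all $M_j$, $d_j$ and $b_{jk}$ converge in $[0,\infty]$. For $s>0$, formula (3) for an AC network reads

$$
sH(s)=\min_{\theta_0=1}\Big[\sum_{j\ge1}(M_js^2+d_js)\theta_j^2+\sum_{j<k}b_{jk}(\theta_j-\theta_k)^2\Big], \tag{14}
$$

and by truncation the minimizer lies in $[0,1]^n$.

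Formula (14) also holds for the limit function with the limiting weights, under the convention $\infty\cdot0=0$. One inequality follows by inserting a fixed $\theta$. The other follows by taking a limit point of the minimizers and using lower semicontinuity of each term.

In the limiting problem, contract the lines of infinite weight, delete those of zero weight, and discard the nodes no longer connected to the terminal. No remaining node has an infinite $M_j$ or $d_j$. Such a node would be held at $\theta_j=0$, which would keep $sH(s)$ bounded away from zero as $s\downarrow0$. Therefore

$$
H(s)=\mu s+\delta+\hat H(s),
$$

where $\mu,\delta\ge0$ come from the nodes merged with the terminal. Here $\hat H$ is given by (3) for a connected system without DC lines, in which some $M_j$ or $d_j$ may vanish. This system is nontrivial, because $H$ has a real pole.

Its matrix $\hat P(s)$ is positive definite for $s\ge0$, and remains so down to the largest real zero $s_0<0$ of $\det\hat P$. By Lemma 1(c), $H(s)\to+\infty$ as $s\downarrow s_0$. Then $s_0$ is the largest real pole of $H$, which contradicts the hypothesis. ∎
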